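# Parallel Stochastic Gradient Descent with Shared Combiners: Polylogarithmic Depth and Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of stochastic gradient descent (SGD) needs the model produced by the step before it. Maleki, Musuvathi and Mytkowicz break this dependence by giving each block of examples a matrix, its *model combiner*. Exact combiners multiply the work by a polynomial factor, and projected combiners change the answer. This paper shows that long runs need pay neither price. When examples are sampled independently, all blocks of the same length can share one low-rank combiner, built without looking at them. For $n$ steps of least squares with $f$ features and $z$ nonzeros per example, we reproduce every sequential iterate to high precision in polylogarithmic depth and $\tilde O(n(z+f^{\omega-2})+f^\omega)$ work, however ill-conditioned the data. On dense data this matches the sequential work, up to logarithms, once $n\ge f^{1.372}$. The same bounds hold in expectation for logistic regression with learning rate $O(1/\sqrt n)$ and a minimizer at bounded distance from the start.

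## 1 Introduction

SGD trains a linear model in time proportional to the data it reads, but its steps form one long chain. Most parallel variants shorten the chain by computing something else, such as an average of local models or a run with larger batches.

SymSGD (Maleki et al., 2017) aims to compute the sequential answer itself. Each block of examples reports a local model and a combiner, which describes how the block's output responds to a change in its input. For least squares the combiner is a product of matrices $I-\alpha xx^\top$, and multiplying combiners in a tree gives polylogarithmic depth. The best work bound we know for this approach is $\tilde O(nf\min(n,f)^{\omega-2})$, where $\omega$ is the exponent of matrix multiplication (see Jambulapati et al., 2024). SymSGD lowers the cost with a random projection, whose mean squared error falls only in inverse proportion to the extra work.

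This paper asks whether a block needs its *own* combiner. We show that it does not. A combiner determined by the length of the block removes a constant fraction of the error in a guessed trajectory. Logarithmically many rounds therefore recover the run of SGD on the examples actually drawn, noise included.

Sharing alone would still leave an $f\times f$ matrix to apply at every step. The second idea is that a block of length $m$ needs a correction of rank only $\tilde O(m)$, which can be built from sampled examples. Short blocks are numerous but cheap, and long blocks are expensive but few.

On dense data the resulting algorithm has work $\tilde O(nf)$. Its depth is polylogarithmic when $n\ge f^{1.372}$, and $\tilde O(n^{0.272})$ for every $n$ and $f$. It needs no strong convexity, and it allows constant learning rates.

## 2 Parallel SGD with Shared Combiners

We write SGD for a linear learner as

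$$
w_t=w_{t-1}-g_t(w_{t-1}),\qquad g_t(w)=\phi_t(x_t\cdot w)\,x_t,\qquad 1\le t\le n. \tag{1}
$$

The label and the learning rate are absorbed into $x_t\in\mathbb R^f$ and the scalar function $\phi_t$ (Section 2.4). The Euclidean norm is $|\cdot|$.

**Assumption 1.** The pairs $(x_t,\phi_t)$ are independent. The $x_t$ have a common distribution, from which the algorithm can draw further samples. Each has norm at most $1$ and at most $z$ nonzeros.

**Assumption 2.** All difference quotients of $\phi_t$ lie in $[1/\kappa,1]$, and $|g_t(w_0)|\le G$. The bounds $\kappa$ and $G$ are known.

Uniform sampling from a stored dataset satisfies Assumption 1 after scaling. The number $\kappa$ describes the scalar loss and equals $1$ for least squares. The covariance $H=\mathbb E\,x_tx_t^\top$ is unknown and may be singular. Each step of (1) is nonexpansive, because it multiplies the difference of two models by $I-\chi x_tx_t^\top$ for some $\chi\in[0,1]$.

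We count work and depth on a parallel RAM with exact real arithmetic, where scalar functions have unit cost. Let $\omega\in[2,3]$ be any exponent for which $m\times m$ matrices can be multiplied with $O(m^\omega)$ work and polylogarithmic depth. One may take $\omega=3$ or $\omega=2.372$ (Vassilevska Williams et al., 2024). The notation $\tilde O$ hides powers of logarithms of $n,f,\kappa,G/\varepsilon$ and $1/p$.

**Theorem 2.1.** *Under Assumptions 1 and 2, one can compute $\hat w_1,\dots,\hat w_n$ such that $\max_t|\hat w_t-w_t|\le\varepsilon$ with probability at least $1-p$, at either of the following costs.*

*(a) Depth $\tilde O(\kappa)$ and work $\tilde O\big(\kappa^3n(z+f^{\omega-2})+\kappa f^\omega\big)$.*

*(b) For any $1\le T\le\min(n,f)$, depth $\tilde O(\kappa n/T)$ and work $\kappa^{O(1)}\,\tilde O\big(n(z+T)+fT^{\omega-1}\big)$.*

*The output consists of $\hat w_n$ and the sparse differences $\hat w_t-\hat w_{t-1}$.*

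The proof is completed in Section 5. Until then we consider one *window* of $T-1$ steps, with $T=2^h\ge2$, and translate so that $w_0=0$.

### 2.1 Stale Copies

A *path* is a sequence of vectors $Y_0=0,Y_1,\dots,Y_{T-1}$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put

$$
t^-=t-2^{\nu(t)},\qquad \Delta_tY=Y_t-Y_{t^-}.
$$

Following the chain $t,t^-,(t^-)^-,\dots$ down to zero gives

$$
Y_t=\sum_{s\ge1:\ s\le t<s+2^{\nu(s)}}\Delta_sY, \tag{2}
$$

with at most one term for each value of $\nu(s)$.

The algorithm uses symmetric matrices $K$ and $P_0,\dots,P_{h-1}$, constructed in Section 3. The matrix $K$ approximates $H$ up to constants and a small multiple of $I$. The matrix $P_j$ acts roughly as a projection onto the directions in which SGD forgets its input within about $2^j$ steps.

The *stale copy* of $Y$ is the path $SY$ defined by

$$
\Delta_t(SY)=P_{\nu(t)}\,\Delta_tY .
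$$

It follows $Y$ promptly in fast directions and catches up only occasionally in slow ones.

### 2.2 The Parallel Algorithm

The algorithm keeps a guess $v$ for the trajectory and an auxiliary path $c$. Both start at zero. One *round* computes paths $q,V,c^+,v^+$ satisfying

$$
\begin{aligned}
q_t&=-\sum_{s=1}^{t}g_s(v_{s-1}), &
V_t&=q_t-K\sum_{s<t}(c^+_s-c_s),\\
c^+&=SV, & v^+&=c^++q-Sq,
\end{aligned} \tag{3}
$$

and replaces $(v,c)$ by $(v^+,c^+)$.

All gradients are evaluated at the old guess, so they can be computed in parallel. The term with $K$ predicts how they will change when the guess moves. The path $V$ is never stored.

Equations (3) determine the new paths recursively in $t$, and their values at time $t$ depend only on the first $t$ examples. The pair $(w,Sw)$ is a fixed point for every choice of $K$ and $P_j$. Approximating these matrices therefore does not change the target of the iteration.

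### 2.3 Shared Combiners

It remains to solve (3) without stepping through time. Put $d=c^+-c$. For $\nu(t)=j$, put $r_t=P_j\Delta_tq-\Delta_tc$. Then $c^+=SV$ says

$$
\Delta_td=r_t-P_jK\sum_{t^-\le i<t}d_i. \tag{4}
$$

Define matrices, once for all blocks and rounds, by

$$
C_0=0,\qquad B_j=2^jI-KC_j,\qquad C_{j+1}=2C_j+B_j^\top P_jB_j. \tag{5}
$$

A *block of level $j$* is an interval $[s,s+2^j)$ with $2^j\mid s$. Set $\psi_U=0$ for blocks of level zero. If $U$ has level $j+1$, halves $U',U''$ and midpoint $t$, set

$$
\mu_t=r_t-P_jK\psi_{U'},\qquad \psi_U=\psi_{U'}+\psi_{U''}+B_j^\top\mu_t. \tag{6}
$$

**Lemma 2.2.** *The solution of (4) satisfies*

$$
d_t=\mu_t+M_{\nu(t)}\,d_{t^-},\qquad M_j=I-P_jB_jK. \tag{7}
$$

*Proof.* We show by induction that every block $U=[s,s+2^j)$ satisfies

$$
\sum_{i\in U}(d_i-d_s)=\psi_U-C_jKd_s.
$$

Both sides vanish at level zero. Let $U$ have level $j+1$, left endpoint $s$ and midpoint $t$, so that $\nu(t)=j$ and $t^-=s$. The hypothesis for $U'$ gives $K\sum_{i\in U'}d_i=K\psi_{U'}+B_jKd_s$. By (4),

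$$
\Delta_td=\mu_t-P_jB_jKd_s,
$$

which is (7). The hypothesis for both halves and the symmetry of $C_j$ give

$$
\sum_{i\in U}(d_i-d_s)=\psi_{U'}+\psi_{U''}-2C_jKd_s+B_j^\top\Delta_td=\psi_U-C_{j+1}Kd_s.\qquad\square
$$

Equation (7) has the form of the SymSGD reduction, with local model $\mu_t$ and combiner $M_j$. Here the combiner depends only on the level. If every $P_j=I$ and $K=H$, it is $(I-H)^{2^j}$, the expected least squares combiner of $2^j$ examples.

### 2.4 Examples

Consider a loss $\ell(x\cdot w,y)$ and a learning rate $\alpha$. Suppose $\beta/\kappa\le\alpha\ell''\le\beta$ and $\beta|x|^2\le1$, where $\beta>0$ may depend on the example. The update then has the form (1), with feature vector $\sqrt\beta\,x$ and

$$
\phi(a)=\alpha\,\ell'(a/\sqrt\beta,y)/\sqrt\beta .
$$

This covers least squares with $\alpha|x|^2\le1$. Taking $\alpha=\beta=1/|x|^2$ covers the randomized Kaczmarz method. Both have $\kappa=1$.

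The logistic loss has no positive lower bound on its curvature. We handle it by rebuilding the combiners when the model has moved.

**Theorem 2.3.** *Let $(x_t,y_t)$ be i.i.d. from a distribution that the algorithm can sample, with $|x_t|\le1$, at most $z$ nonzeros, and $y_t\in\{0,1\}$. Let*

$$
w_t=w_{t-1}-\alpha\big(\sigma(x_t\cdot w_{t-1})-y_t\big)x_t,\qquad 0<\alpha\le4,
$$

*where $\sigma$ is the sigmoid. Suppose the expected logistic loss has a minimizer $w^*$, and put*

$$
Q=1+|w_0-w^*|^2+\alpha^2n.
$$

*Then all $n$ iterates can be computed to accuracy $\varepsilon$ with probability at least $1-p$, in expected depth $\tilde O(Q)$ and expected work $\tilde O\big(n(z+f^{\omega-2})+Qf^\omega\big)$. The algorithm need not know $Q$.*

*Proof.* See Section A.6. $\square$

For the usual rate $\alpha=O(1/\sqrt n)$, the number $Q$ does not grow with $n$.

## 3 Low-Rank Construction of the Combiners

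### 3.1 Sampling the Matrices

Fix

$$
\eta=\frac1{1400\kappa},\qquad \lambda_j=\frac{\eta^2}{8h^22^j},\qquad \theta=\lambda_h .
$$

Let $b$ be the least power of two that is at least $2400(h/\eta)^2\log(8f(h+1)/p)$, so that $b=\tilde O(\kappa^2)$. Put $m_j=b2^j$.

Draw $m_h$ auxiliary samples $\tilde x_i$, independently of the run, and let $\hat H_j=m_j^{-1}\sum_{i\le m_j}\tilde x_i\tilde x_i^\top$. Define

$$
P_j=\begin{cases}I-(I-\hat H_j)^{m_j}&\text{if }m_j\le f,\\ I&\text{otherwise.}\end{cases}
$$

Thus $P_j$, and hence $M_j-I$, has rank at most $m_j$.

If $m_h\le f$, let $H'=\hat H_h$. Otherwise we use a sparse subspace embedding (Nelson and Nguyễn, 2013, Theorem 9). For a fixed matrix $X$ with $f$ columns, this is a random matrix $\Pi$ with $\tilde O(f)$ rows and $\tilde O(1)$ nonzeros per column such that, with probability at least $1-p/4$,

$$
\tfrac67X^\top X\preceq(\Pi X)^\top\Pi X\preceq\tfrac87X^\top X.
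$$

Take the rows of $X$ to be $\tilde x_i/\sqrt{m_h}$ and let $H'=(\Pi X)^\top\Pi X$. In both cases put

$$
J=3(H'+\theta I),\qquad K=I-(I-J/4)^4 .
$$

**Lemma 3.1.** *With probability at least $1-p/2$,*

$$
0\prec K\preceq I,\qquad K\preceq4(H+\theta I),\qquad K^{-1}\preceq I+\tfrac12(H+\theta I)^{-1}, \tag{8}
$$

*and, for all $j<h$,*

$$
0\preceq P_j\preceq I,\qquad K^{1/2}(I-P_j)K^{1/2}\preceq8\lambda_jI. \tag{9}
$$

*Proof.* See Section A.1. $\square$

From now on we fix matrices satisfying (8) and (9), and take expectations over the examples of the run.

### 3.2 The Error of a Stale Copy

Write $|a|_K^2=a^\top Ka$. For a random sequence $Y$, define

$$
\|Y\|^2=\sum_t\mathbb E|Y_t|_K^2,\qquad \|Y\|_0^2=\sum_t\mathbb E|Y_t|^2 .
$$

A stale copy can be far from its path in Euclidean distance. For paths that move as the errors of SGD do, the difference is small in the norm defined by $K$.

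**Lemma 3.2.** *Let $Y$ be a path with $Y_t-Y_{t-1}=K\gamma_{t-1}+\xi_t$, where the $\xi_t$ are martingale differences. Then*

$$
\|Y-SY\|\le\eta\,(\|\gamma\|+\|\xi\|_0).
$$

*Proof.* See Section A.2. $\square$

This error is small enough to leave a contraction that depends on neither the window length nor the spectrum of $H$.

**Theorem 3.3.** *Let $e=v-w$ and $\tilde e=c-Sw$. Each round multiplies*

$$
\Phi=\|e\|+2\|e-\tilde e\|+2\sqrt\theta\,\|e\|_0
$$

*by at most $1-1/(32\kappa)$.*

*Proof.* See Section A.3. $\square$

## 4 Parallel Implementation

**Lemma 4.1.** *Preprocessing and each round have depth $\tilde O(1)$. Preprocessing takes work $\tilde O(bTz+f\min(bT,f)^{\omega-1})$. A round takes work*

$$
\tilde O\Big(bTz+\min\{\,b^2T^2,\ bTf^{\omega-2}+f^\omega\,\}\Big).
$$

*Proof.* **Representation.** If $m_j\le f$, let $Z_j$ have rows $\tilde x_1,\dots,\tilde x_{m_j}$. Otherwise let its rows be $\tilde x_1,\dots,\tilde x_f$ followed by the $f$ standard basis vectors. Then $Z_j$ has $k_j\le2\min(m_j,f)$ rows and at most $2m_jz$ nonzeros, and it is a prefix of $Z_{j+1}$.

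We store $k_j\times k_j$ matrices satisfying

$$
\bar K_j=Z_jKZ_j^\top,\qquad P_j=Z_j^\top\bar P_jZ_j,\qquad C_j=Z_j^\top\bar C_jZ_j .
$$

With $\bar B_j=2^jI-\bar K_j\bar C_j$, we have $Z_jB_j=\bar B_jZ_j$. So we may take $\bar C_{j+1}$ to be $2\bar C_j+\bar B_j^\top\bar P_j\bar B_j$, padded with zeros.

**Preprocessing.** If $m_h\le f$, compute $Z_hZ_h^\top$ with work $O(fm_h^{\omega-1})$. Since $K$ is a polynomial of degree four in $Z_h^\top Z_h$, the matrix $\bar K_h$ is a polynomial in $Z_hZ_h^\top$. If $m_h>f$, compute $K$, $Z_hZ_h^\top$ and $\bar K_h$ explicitly with work $\tilde O(m_hz+f^\omega)$. Each $\bar K_j$ is a submatrix of $\bar K_h$.

When $m_j\le f$, obtain $\bar P_j$ by repeated squaring. This uses the identity

$$
I-(I-Z^\top RZ)^2=Z^\top(2R-RZZ^\top R)Z,
$$

starting from $R=I/m_j$. When $m_j>f$, the matrix $\bar P_j$ selects the standard basis rows. All of this takes $\tilde O(1)$ products of matrices of order at most $k_h$.

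**Sparse operations.** Store each $\Delta_tv$ as a list sorted by feature. By (2), a margin $x_t\cdot v_{t-1}$ needs at most $zh$ lookups. Form each $\Delta_tq$ by sorting and adding its $2^{\nu(t)}$ gradients.

For $\nu(t)=j$, store $\Delta_tc$ by its coefficients in the rows of $Z_j$. One product with $Z_j$ gives $Z_j\Delta_tq$. At the end of the round, one product with $Z_j^\top$ expands $\Delta_tc^+-P_j\Delta_tq$, and adding $\Delta_tq$ gives $\Delta_tv^+$. There are $T/2^{j+1}$ such times $t$, and each costs $\tilde O(m_jz)$. The total over all levels is $\tilde O(bTz)$.

**The two sweeps.** Evaluate (6) from the leaves upward, on coefficient vectors. In these coordinates $P_jK$ acts as $\bar P_j\bar K_j$, and $B_j^\top$ acts as $\bar B_j^\top$.

Then evaluate (7) from the root downward. A block of level $j+1$ with left endpoint $s$ receives $Z_jKd_s$, which is zero at the root. At its midpoint $t$, the coefficient vector of $\Delta_td$ is that of $\mu_t$ minus $\bar P_j\bar B_j(Z_jKd_s)$. Multiplying this vector by $\bar K_j$ and adding $Z_jKd_s$ gives $Z_jKd_t$. The two children receive prefixes of $Z_jKd_s$ and $Z_jKd_t$.

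Level $j$ thus applies a constant number of fixed $k_j\times k_j$ matrices to $T/2^{j+1}$ vectors. Done directly, this costs $O(b^2T^2)$. Because the matrices are shared, we can instead process the vectors in groups of $k_j$, at cost

$$
O(k_j^{\omega-1}T/2^j+k_j^\omega)=O(bTf^{\omega-2}+f^\omega).\qquad\square
$$

## 5 Evaluation of Work and Depth

*Proof of Theorem 2.1.* Suppose $|g_t(0)|\le G'$ in a window. Nonexpansiveness gives $|w_t|\le|w_{t-1}|+G'$, so $|w_t|\le TG'$. By (2), $|(w-Sw)_t|\le2hTG'$. Initially, therefore, $\Phi\le7hT^{3/2}G'$.

At all times $\mathbb E\max_t|e_t|^2\le\Phi^2/\theta$. By Theorem 3.3 and Markov's inequality, a predetermined number

$$
O\big(\kappa\log(2+T\kappa G'/(\varepsilon'p'))\big)
$$

of rounds gives error at most $\varepsilon'$ with probability at least $1-p'$.

For (a), let $T$ be the least power of two exceeding $n$. Pad the run with fresh samples and $\phi(a)=a$. Take $\varepsilon'=\varepsilon$ and $p'=p/2$, and apply Lemmas 3.1 and 4.1.

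For (b), round $T$ up to a power of two, at least $2$. Process $O(n/T)$ windows in order, reusing the same matrices and padding the last window. Take $\varepsilon'=\varepsilon/n$ and $p'=p/(2n)$. Each window starts from the previous output, which is independent of its examples. By nonexpansiveness, the errors of successive windows add. While all earlier windows have succeeded, the starting point is within $nG+\varepsilon$ of $w_0$, so $G'=(n+1)G+\varepsilon$ is valid. A union bound and Lemmas 3.1 and 4.1 give the claim.

Finally, $v_t-v_{t-1}=\Delta_tv-\sum_{j<\nu(t)}\Delta_{t-2^j}v$. Each stored increment appears in at most two of these differences, so the output can be written within the stated work. $\square$

**Results.** The table gives the costs for least squares, omitting logarithmic factors.

| Method | Work | Depth |
|---|---|---|
| Sequential SGD | $nz$ | $n$ |
| Tree of exact combiners | $nf\min(n,f)^{\omega-2}$ | $1$ |
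| Theorem 2.1(a) | $n(z+f^{\omega-2})+f^\omega$ | $1$ |
| Theorem 2.1(b) | $n(z+T)+fT^{\omega-1}$ | $n/T$ |

On dense data, part (a) has work $\tilde O(nf)$ when $n\ge f^{\omega-1}$. With schoolbook multiplication this means $n\ge f^2$. For smaller $n$, part (b) with $T=n^{1/(\omega-1)}$ has work $\tilde O(nf)$ and depth $\tilde O(n^{(\omega-2)/(\omega-1)})$. For $\omega=2.372$ this exponent is below $0.272$.

On sparse data, part (a) has work $\tilde O(nz)$ when $z\ge f^{0.372}$ and $nz\ge f^{2.372}$.

**Limits.** The results are asymptotic. Our constants are large, and we have neither analyzed rounding errors nor run experiments. The proof uses independent sampling and does not cover an adversarial order.

Removing the term $f^\omega$ from part (a) would have consequences for linear solvers. Randomized Kaczmarz solves an $f\times f$ system of condition number $f^{0.01}$ in $\tilde O(f^{1.02})$ steps (Strohmer and Vershynin, 2009). Such dense systems could then be solved in polylogarithmic depth and $\tilde O(f^{2.02})$ work. We know of no algorithm that does this.

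## 6 Related Work

Maleki et al. (2017) introduced model combiners. They observed that a combiner minus the identity has rank at most the block length, and one of their implementations reserves combiners for frequent features. Our construction develops both ideas at every time scale.

The closest earlier bound is that of Jambulapati et al. (2024), who evaluate recurrences with rank-one updates in polylogarithmic depth using fast matrix multiplication. Related block methods include $s$-step SGD (see Devarakonda and Kannan, 2025) and the chunked delta rule (Yang et al., 2024). These methods allow any order of examples, but they form separate matrices for each block and pay a polynomial overhead. Mini-batch methods avoid such overhead (Jain et al., 2018; Garg and Dereziński, 2026), but compute a different trajectory.

Correcting a guessed trajectory with a cheap propagator is the idea of parareal (Lions et al., 2001) and multigrid in time (Falgout et al., 2014). Lim et al. (2024) use Newton's method with full Jacobians, and Gonzalez et al. (2024) use diagonal ones. Gonzalez et al. (2025) and Lu et al. (2026) obtain guarantees independent of the horizon from exponential stability, which our recurrence need not have.

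For least squares with $K=H$ and every $P_j=I$, our rounds correspond to the perturbation expansion of Aguech et al. (2000), which Bach and Moulines (2013) used to analyze SGD. The new steps are to run such an expansion as an algorithm, to show that it still contracts with stale copies, and to solve the stale system with shared low-rank combiners.

Several tools are standard. The indexing in (2) is that of Fenwick (1994), and summing over its levels is the Rademacher–Menshov argument. The unstored path $V$ follows the perturbed iterate method (Mania et al., 2017). The matrices $P_j$ are a form of Nyström approximation. Section A.6 uses the curvature bound of Bach (2010) and the comparison with an earlier iterate from Shamir and Zhang (2013).

## 7 Conclusion

Independent sampling makes blocks of examples similar enough to share their combiners. For long runs of least squares, and of logistic regression at the usual learning rate, this gives the sequential trajectory in polylogarithmic depth at nearly the sequential work on dense data. It remains open whether the term $nf^{\omega-2}$ can be removed for very sparse data.

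## Appendix

### A.1 Proof of Lemma 3.1

We use the matrix Chernoff bound (Tropp, 2012). Consider $m$ independent positive semidefinite $f\times f$ matrices with mean $I$ and norm at most $L$. For $0<\delta<1$, their average lies between $(1-\delta)I$ and $(1+\delta)I$, except with probability at most $2f\exp(-\delta^2m/(3L))$.

Apply this to

$$
(H+\lambda_jI)^{-1/2}(\tilde x_i\tilde x_i^\top+\lambda_jI)(H+\lambda_jI)^{-1/2},\qquad i\le m_j,
$$

with $L=2/\lambda_j$ and $\delta=1/7$. We have $m_j\lambda_j\ge300\log(8f(h+1)/p)$. Hence, with probability at least $1-p/4$,

$$
\tfrac67(H+\lambda_jI)\preceq\hat H_j+\lambda_jI\preceq\tfrac87(H+\lambda_jI)\qquad(0\le j\le h).
$$

Suppose this holds and the embedding succeeds. Then $2(H+\theta I)\preceq J\preceq4(H+\theta I)$. Also $J\preceq3(\frac87+\theta)I\preceq4I$. For $0\le s\le4$,

$$
\frac{s}{1+s}\le1-(1-s/4)^4\le\min(s,1).
$$

Applied to the eigenvalues of $J$, this gives $0\prec K\preceq I$, $K\preceq J$ and $K^{-1}\preceq I+J^{-1}$. These imply (8).

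Condition (9) is trivial when $P_j=I$. Otherwise $0\preceq\hat H_j\preceq I$ gives $0\preceq P_j\preceq I$. Since $m_j\lambda_j\ge1$ and $\theta\le\lambda_j$,

$$
I-P_j\preceq(I+m_j\hat H_j)^{-1}\preceq\lambda_j(\hat H_j+\lambda_jI)^{-1}\preceq2\lambda_j(H+\lambda_jI)^{-1}\preceq8\lambda_jK^{-1}.\qquad\square
$$

### A.2 Proof of Lemma 3.2

Put $\delta=(\eta/h)^2$. By (9) and $(I-P_j)^2\preceq I-P_j$,

$$
\|K^{1/2}(I-P_j)K^{1/2}\|_{\rm op}\le\delta2^{-j},\qquad \|K^{1/2}(I-P_j)\|_{\rm op}^2\le\delta2^{-j}.
$$

For $\nu(s)=j$, Cauchy–Schwarz and the orthogonality of martingale differences give

$$
\Big|(I-P_j)K\sum_{s^-\le i<s}\gamma_i\Big|_K^2\le\delta^22^{-j}\sum_{s^-\le i<s}|\gamma_i|_K^2,
$$

$$
\mathbb E\Big|(I-P_j)\sum_{s^-<i\le s}\xi_i\Big|_K^2\le\delta2^{-j}\sum_{s^-<i\le s}\mathbb E|\xi_i|^2 .
$$

Expand $Y-SY$ by (2), and let $Y^{(j)}$ collect the terms $(I-P_j)\Delta_sY$ with $\nu(s)=j$. Each such term is present at $2^j$ times, and no two are present at the same time. The intervals $(s^-,s]$ of one level are disjoint. Therefore

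$$
\|Y^{(j)}\|\le\delta\|\gamma\|+\sqrt\delta\,\|\xi\|_0 .
$$

Summing over the $h$ levels proves the lemma. $\square$

### A.3 Convergence Proof

Let $\mathcal F_t$ be generated by the first $t$ examples. All paths in the algorithm are adapted to this filtration. They are also bounded, by induction on the rounds. For the analysis we append one more example, so that $g_T$ is defined.

We state two lemmas and prove them after the theorem. Put $\rho=1-1/(16\kappa)$.

**Lemma A.1.** *There are an adapted sequence $a$ and martingale differences $\xi$ such that*

$$
g_t(v_{t-1})-g_t(w_{t-1})=Ka_{t-1}+\xi_t\qquad(1\le t\le T),
$$

*and*

$$
\|a\|+\|\xi\|_0\le3\|e\|,\qquad \big(\|e-a\|^2+\|\xi\|_0^2\big)^{1/2}\le\rho\|e\|+\sqrt\theta\,\|e\|_0 .
$$

**Lemma A.2.** *Let $F$ be a path with $F_t=(I-K)F_{t-1}+K\gamma_{t-1}-\xi_t$, where $\gamma$ is adapted and the $\xi_t$ are martingale differences. Then $\|F\|^2$ and $\max_t\mathbb E|F_t|^2$ are both at most $\|\gamma\|^2+\|\xi\|_0^2$.*

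*Proof of Theorem 3.3.* Let $F=V-w$, so that $\tilde e^+=SF$. Write

$$
X=\|e\|,\qquad D=\|e-\tilde e\|,\qquad W=D+\sqrt\theta\,\|e\|_0,\qquad R=\|F-\tilde e^+\|.
$$

Then $\Phi=X+2W$. A superscript $+$ denotes the value after the round.

By (3), $e^+-\tilde e^+=(q-w)-S(q-w)$. The path $q-w$ has increments $-Ka_{t-1}-\xi_t$. Lemmas 3.2 and A.1 give

$$
D^+\le3\eta X. \tag{10}
$$

Since $c^+-c=\tilde e^+-\tilde e$, equations (3) also give

$$
F_t-F_{t-1}=-K(a+\tilde e^+-\tilde e)_{t-1}-\xi_t. \tag{11}
$$

So Lemma A.2 applies with $\gamma=(e-a)+(F-\tilde e^+)-(e-\tilde e)$. Let $\Gamma=(\|\gamma\|^2+\|\xi\|_0^2)^{1/2}$. The two lemmas and the triangle inequality give

$$
\|F\|\le\Gamma,\qquad \|F\|_0\le\sqrt T\,\Gamma,\qquad \Gamma\le\rho X+W+R. \tag{12}
$$

Now apply Lemma 3.2 to (11). Since $\|\tilde e^+\|\le\Gamma+R$ and $\|\tilde e\|\le X+D$,

$$
R\le\eta(3X+\Gamma+R+X+D)\le\eta(5X+2W+2R).
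$$

Hence $R\le6\eta(X+W)$ and $\Gamma\le2(X+W)$. By (10) and (12),

$$
X^+\le\Gamma+R+D^+\le\rho X+W+15\eta(X+W).
$$

The last inequality in (8) implies $K\succeq\theta I$. Also $\theta T\le\eta^2$. Therefore

$$
\sqrt\theta\,\|e^+\|_0\le\sqrt\theta\,\|F\|_0+\|e^+-F\|\le\eta\Gamma+R+D^+,
$$

and so $W^+\le14\eta(X+W)$. Using $\rho\ge1/2$ and $\eta=1/(1400\kappa)$,

$$
\Phi^+\le\rho X+W+43\eta(X+W)\le(\rho+43\eta)\Phi\le\Big(1-\frac1{32\kappa}\Big)\Phi.\qquad\square
$$

### A.4 Proof of Lemma A.1

Fix $t$, condition on $\mathcal F_{t-1}$, and drop time indices. The gradient difference is $u=\chi xx^\top e$, where $\chi\in[1/\kappa,1]$ is a difference quotient of $\phi_t$. Take $\chi=1$ if $x\cdot e=0$. Put

$$
A=\mathbb E[\chi xx^\top],\qquad a=K^{-1}Ae,\qquad \xi=u-Ae .
$$

Then $\mathbb E\xi=0$ and $H/\kappa\preceq A\preceq H\preceq I$. Since $\chi|x|^2\le1$,

$$
\mathbb E|\xi|^2=\mathbb E|u|^2-|Ae|^2\le e^\top Ae-e^\top A^2e .
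$$

By (8), $A^{1/2}K^{-1}A^{1/2}\preceq A+\frac12I$. This gives both $AK^{-1}A\preceq A^2+\frac12A$ and $A\preceq\frac32K$. Consequently

$$
|a|_K^2+\mathbb E|\xi|^2\le\tfrac32\,e^\top Ae\le\tfrac94|e|_K^2. \tag{13}
$$

Taking expectations and summing over $t$ shows that $\|a\|$ and $\|\xi\|_0$ are each at most $\frac32\|e\|$.

Next, $e^\top Ka=e^\top Ae$, and (8) gives $A\succeq(K/4-\theta I)/\kappa$. With (13),

$$
|e-a|_K^2+\mathbb E|\xi|^2\le|e|_K^2-\tfrac12e^\top Ae\le\Big(1-\frac1{8\kappa}\Big)|e|_K^2+\theta|e|^2 .
$$

Take expectations, sum over $t$, and take square roots. $\square$

### A.5 Proof of Lemma A.2

Let $y=F_{t-1}-\gamma_{t-1}$, so that $F_t=F_{t-1}-Ky-\xi_t$. Expanding the square,

$$
|F_{t-1}-Ky|^2=|F_{t-1}|^2-|F_{t-1}|_K^2+|\gamma_{t-1}|_K^2-\big(|y|_K^2-|Ky|^2\big).
$$

The last bracket is nonnegative because $0\preceq K\preceq I$. The martingale difference adds $\mathbb E|\xi_t|^2$ in expectation. Summing over time,

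$$
\mathbb E|F_t|^2+\sum_{s<t}\mathbb E|F_s|_K^2\le\|\gamma\|^2+\|\xi\|_0^2 .
$$

This bounds each $\mathbb E|F_t|^2$. Taking $t=T-1$ and using $|F_{T-1}|_K\le|F_{T-1}|$ bounds $\|F\|^2$. $\square$

### A.6 Proof of Theorem 2.3

Let $h=\lceil\log_2(n+1)\rceil$. Let $N$ be the largest number of disjoint intervals $(s,t]\subseteq(0,n]$ with $|w_t-w_s|\ge1/2$.

**Lemma A.3.** $\mathbb EN\le16h^2Q$.

*Proof.* Let $\mathcal L$ be the expected loss and $\delta_s=\mathbb E\mathcal L(w_s)-\mathcal L(w^*)$. The stochastic gradients have norm at most $1$. By convexity, every bounded $\mathcal F_i$-measurable vector $u$ satisfies

$$
\mathbb E|w_{i+1}-u|^2\le\mathbb E|w_i-u|^2-2\alpha\,\mathbb E[\mathcal L(w_i)-\mathcal L(u)]+\alpha^2 .
$$

Summing with $u=w^*$, and then with $u=w_s$, gives

$$
2\alpha\sum_{s<n}\delta_s\le Q,\qquad \mathbb E|w_{s+m}-w_s|^2\le m(2\alpha\delta_s+\alpha^2).
$$

Choose an independent uniform $\tau\in\{0,\dots,2^h-1\}$. Consider all intervals $(s,s+2^j]\subseteq(0,n]$ with $j<h$ and $s\equiv\tau\pmod{2^j}$. A given interval of length $2^j$ is included with probability $2^{-j}$. The expected sum of squared displacements over the included intervals is therefore at most

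$$
h\sum_{s<n}(2\alpha\delta_s+\alpha^2)\le2hQ.
$$

Every subinterval of $(0,n]$ is a disjoint union of at most $2h$ included intervals. If its displacement is at least $1/2$, their squared displacements sum to at least $1/(8h)$. Disjoint intervals use different pieces, which proves the bound. $\square$

*Proof of Theorem 2.3.* We may assume $\varepsilon\le1/4$ and $p\le1/n$.

**Phases.** A phase starts at a time $s$ from the computed model $u=\hat w_s$. For each $x$, let $\sigma_x$ agree with $\sigma$ on $[x\cdot u-2,\,x\cdot u+2]$. Extend it continuously outside this interval with slope $\sigma'(x\cdot u)$.

Since $|\sigma''|\le\sigma'\le1/4$, the difference quotients of $\alpha\sigma_x$ lie in $[\exp(-4)\beta,\beta]$, where

$$
\beta=\alpha\min\{1/4,\ \exp(2)\,\sigma'(x\cdot u)\}\le1 .
$$

By the rescaling in Section 2.4, SGD with $\sigma_x$ in place of $\sigma$ has the form (1), with $\kappa=\exp(4)$.

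Simulate this modified SGD on consecutive stretches of lengths $1,2,4,\dots$, stopping at time $n$. Each stretch is one call to Theorem 2.1(a), with fresh auxiliary randomness, accuracy $\varepsilon/n$ and failure probability $p/n$. End the phase at the first $t$ for which

$$
|x_t\cdot(\hat w_{t-1}-u)|>1 .
$$

Compute $\hat w_t$ from $\hat w_{t-1}$ by one true logistic step, discard all later outputs, and start a new phase at $t$.

**Correctness.** Each computed iterate depends only on the auxiliary randomness and the examples up to its own time. Every call therefore starts at a stopping time, and its examples are conditionally i.i.d. Each call advances time, so there are at most $n$ calls.

In a successful call, the exact modified run is within $\varepsilon/n$ of the output. On every retained step its margin thus differs from $x_t\cdot u$ by at most $2$. On those steps it coincides with logistic SGD from the call's starting point. Logistic steps are nonexpansive for $\alpha\le4$, so the errors of successful calls add to at most $\varepsilon$.

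While all earlier calls have succeeded, a call starts within $4n+1$ of $u$. The modified update has norm at most $4$ at $u$ and is $1$-Lipschitz, so $G=4n+5$ is valid. By a union bound, all calls succeed with probability at least $1-p$.

**Cost.** A phase that advances time by $m$ makes at most $h$ calls, of total length at most $2m$. The lengths of all calls therefore sum to at most $2n$.

If all calls succeed, each phase ended by the test has $|w_{t-1}-w_s|\ge1-2\varepsilon\ge1/2$. There are then at most $N+1$ phases. The failure event contributes at most $pn\le1$ to the expected number of calls. By Lemma A.3, the expected number of calls is $\tilde O(Q)$.

A call of length $m$ has depth $\tilde O(1)$ and work $\tilde O(m(z+f^{\omega-2})+f^\omega)$. Summing over the calls proves the theorem. $\square$
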